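# On quadratic convergence without strict complementarity via a two-metric stratified projection method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active-set Newton methods for minimizing $f+h$ solve one linear system on a low-dimensional manifold per iteration. At nonisolated solutions, their fast convergence is usually derived from an error bound together with strict complementarity. The latter serves both to identify the manifold and to carry the error bound over to it, and both steps can fail without it. We prove that the assumption can nevertheless be removed. We give a two-metric projection method for smooth, possibly nonconvex $f$ and stratified $h$, a class containing every lower semicontinuous semialgebraic function that is bounded below. Suppose the objective has a Kurdyka–Łojasiewicz exponent below $2/3$ at one limit point, as it does under the usual error bound. Then the iterates reach the stratum of that point in finitely many steps and converge to it Q-quadratically. The limit need not be isolated, and no error bound is required on its stratum. The threshold $2/3$ cannot be improved by any deterministic method. As consequences, one linear system per iteration suffices for quadratic convergence on every $\ell_1$- or group-regularized logistic regression problem, and on constrained equations and complementarity systems under a constrained or piecewise error bound.

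## 1 Introduction

This work concerns the composite problem

$$\min_{x\in\mathbb R^n}\ \psi(x)\triangleq f(x)+h(x),\tag{1}$$

where $f$ is smooth and $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ has a computable proximity operator. Neither function has to be convex. The model case is $h(x)=\gamma\|x\|_1$.

Second-order methods for (1) fall into two groups. Proximal Newton methods converge superlinearly under an error bound (EB), even when solutions are degenerate and nonisolated [4, 5, 6]. However, each of their subproblems contains $h$ and needs an iterative nonsmooth solver. Methods of the second group solve only linear systems. They include the two-metric projection method of Bertsekas and Gafni [2, 3], Newton acceleration on an identified manifold [7, 8], and semismooth Newton methods [9].

Our starting point is the two-metric adaptive projection method (TMAP) of Wu and Xie [1]. For convex $f$ and $h=\gamma\|\cdot\|_1$, they prove finite identification of the support and superlinear convergence of any prescribed order below two. They assume EB and strict complementarity (SC) at a limit point. Their proof uses SC twice, in a way that is typical of the area. First, SC forces the iterates onto the active manifold [10], whereas without it they may remain in a larger stratum [12]. Second, SC turns EB into an error bound on that manifold, after which the smooth theory applies. This transfer is studied further in [11].

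Linear-system methods that avoid SC rely on other restrictions.

- Nghia, Vo and Vu [13] obtain quadratic convergence for convex problems with polyhedral $h$ at tilt-stable, hence isolated, minimizers.
- The stratified Gauss–Newton method of [31] for semidefinite programming uses second-order conditions and constraint qualifications.
- Dan, Yamashita and Fukushima [14] allow degenerate nonunique solutions of monotone complementarity problems. Their combination of index identification with a reduced system is the closest precedent for our approach.
- Ding, Feng and Li [15] treat degenerate polyhedral projection.
- The method of Charisopoulos and Davis [16] needs the optimal value, a regularity condition along the solution set, and up to $n$ linear systems per step.

The same gap appears for constrained equations $F(x)=0$, $x\in\Omega$. Under an error bound that holds only on $\Omega$, quadratic convergence is known for methods with constrained quadratic or linear programming subproblems [17, 18, 19]. The projected Levenberg–Marquardt method solves only linear systems, but its quadratic rate needs a stronger error bound [17, 20].

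We show that EB alone is enough. The proof does not establish an error bound on the manifold, since that bound can be false. Instead it uses the limit $x^*$ of the run as a comparison point. Because $x^*$ is critical on its stratum, one regularized Newton step on that stratum reduces the objective gap to $O(\|x_k-x^*\|^3)$. An estimate of the remaining path length shows that this cube is negligible compared with the current gap.

The difficulty is that $x^*$ depends on which steps are accepted. The acceptance test must be strict enough to preserve the length estimate, yet loose enough to admit a step onto the stratum and every Newton step after it. We obtain both properties by relaxing a classical descent test by a logarithmic factor.

Several ingredients are borrowed. Thresholds that vanish more slowly than the distance to the solution come from Facchinei, Fischer and Kanzow [21]. The regularization parameter and the spectral splitting in Lemma 4.3 follow Fan and Yuan [22]. The unrelaxed descent test and the length argument follow [23, 24]. Measuring a trial point against a proximal gradient step is a standard safeguard; see, for example, [25].

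**Contribution** The main results are the following.

1. We prove finite identification and Q-quadratic convergence, with one linear system per iteration, whenever the Kurdyka–Łojasiewicz (KL) exponent at a limit point is below $2/3$ (Theorem 4.2). SC, convexity, partial smoothness and isolatedness are not assumed.
2. We prove that at exponent $2/3$ no deterministic method can guarantee superlinear convergence, even for convex functions of one variable (Theorem 4.3).
3. We deduce quadratic convergence for all instances of several sparse regression models, and for constrained equations and complementarity systems without Newton subproblems involving inequalities (Section 5).

**Organization** Section 2 collects definitions and shows how the existing analysis fails without SC. Section 3 describes the method, and Section 4 analyzes it. Section 5 contains the applications, and Section 6 concludes. Appendix A proves the geometric facts that we use, and Appendix B proves the lemmas behind Theorem 4.2.

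**Notation** We write $\|\cdot\|$ for the Euclidean and operator norms, $x^i$ for a coordinate of $x$, and $\overline S$ for the closure of $S$. The closed ball is $B(x,b)$, and $X^*$ is the set of minimizers of (1). The letter $C$ denotes positive constants, independent of the iteration counter, that may change from line to line.

## 2 Preliminaries

**Critical points** The Fréchet subdifferential $\hat\partial\psi(x)$ consists of all $\xi$ such that $\psi(u)\ge\psi(x)+\xi^T(u-x)+o(\|u-x\|)$. We call $x$ *critical* if $0\in\hat\partial\psi(x)$. For convex $h$, SC at $x$ means $0\in\operatorname{relint}(\nabla f(x)+\partial h(x))$.

**KL exponent and error bounds** We say that $\psi$ has *KL exponent* $\theta\in[\frac12,1)$ at $\bar x\in\operatorname{dom}\psi$ if there are $c_1,\eta>0$ such that

$$(\psi(x)-\psi(\bar x))^\theta\le c_1\|\xi\|\quad\text{for all }\xi\in\hat\partial\psi(x)\tag{2}$$

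whenever $x\in B(\bar x,\eta)$ and $\psi(\bar x)<\psi(x)<\psi(\bar x)+\eta$. The usual definition, with the limiting subdifferential, implies this one.

For convex $h$, the EB condition of [1] at $x^*\in X^*$ reads

$$\operatorname{dist}(x,X^*)\le C\pi(x)\ \text{ near }x^*,\qquad \pi(x)\triangleq\|x-\operatorname{prox}_h(x-\nabla f(x))\|.\tag{3}$$

When $\nabla f$ is locally Lipschitz, (3) implies KL exponent $1/2$; compare [26]. Indeed, if $\xi\in\hat\partial\psi(x)$, then $x=\operatorname{prox}_h(x-\nabla f(x)+\xi)$, so $\pi(x)\le\|\xi\|$. A minimizer $u$ nearest to $x$ then satisfies
$$\psi(x)-\psi(u)\le\xi^T(x-u)+C\|x-u\|^2\le C\|\xi\|^2.$$

For convex $\psi$ we have $\psi(x)-\min\psi\le\|\xi\|\operatorname{dist}(x,X^*)$. Hence the growth condition $\operatorname{dist}(x,X^*)^r\le C(\psi(x)-\min\psi)$, with $r\ge2$, gives $\theta=1-1/r$. This is below $2/3$ whenever $r<3$.

**Strata and rounding** A *stratification* for $\psi$ is a partition of $\operatorname{dom}\psi$ into $C^3$ embedded submanifolds, called strata, on each of which $\psi$ is $C^2$. We write $\mathcal M(x)$ for the stratum containing $x$.

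A *rounding map* is a family $\Pi_\epsilon:\operatorname{dom}\psi\to\operatorname{dom}\psi$, $\epsilon>0$, with the following property. For each $\bar x\in\operatorname{dom}\psi$, with $\mathcal M=\mathcal M(\bar x)$, there are $b>0$ and $c_2\ge1$ such that

$$x\in B(\bar x,b),\ \ c_2\operatorname{dist}(x,\mathcal M)\le\epsilon\le b
\ \Longrightarrow\ 
\Pi_\epsilon(x)\in\mathcal M,\ \ \|\Pi_\epsilon(x)-x\|\le c_2\operatorname{dist}(x,\mathcal M).\tag{4}$$

This extends the $\epsilon$-active set of [2]. When $f$ is $C^2$, the strata and the rounding map can be chosen from $h$ alone.

| $h$ | Strata | $\Pi_\epsilon$ |
|---|---|---|
| $\ell_1$, $\ell_0$, SCAD, MCP, bound constraints | products of breakpoints and open intervals | move each coordinate within $\epsilon$ of a breakpoint to the nearest one |
| sum of Euclidean norms of disjoint blocks | fixed set of nonzero blocks | zero the blocks of norm at most $\epsilon$ |
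| nuclear norm, rank, semidefinite constraint | fixed rank | zero the singular values at most $\epsilon$ |
| constraints $s,t\ge0$, $s^it^i=0$ | fixed set of positive entries | zero the entries at most $\epsilon$ |

In each case (4) holds with $c_2=1$. For small $b$, the structure that is nonzero at $\bar x$ stays above the threshold, and the remainder has size $\operatorname{dist}(x,\mathcal M)$. The following general fact is proved in Appendix A.

**Lemma 2.1.** *Every proper semialgebraic $h$ admits a stratification, with $h$ of class $C^3$ on each stratum, and a rounding map.*

**Riemannian gradient and Hessian** For $y$ in a stratum $\mathcal M$, put $g(y)\triangleq\operatorname{grad}_{\mathcal M}\psi(y)\in T_y\mathcal M$ and $H(y)\triangleq\operatorname{Hess}_{\mathcal M}\psi(y)$. We regard $H(y)$ as a symmetric $n\times n$ matrix that vanishes on the normal space.

**Limitation of the existing analysis without SC** Both uses of SC are essential, already for $h=\gamma\|\cdot\|_1$.

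*Example 1 (identification fails).* Let $n=4$ and $f(x)=\frac14\|x\|^2-\gamma\mathbf 1^Tx$. The problem is strongly convex with solution $0$. At $x=t\mathbf 1$ with small $t>0$, we have $\pi(x)=t$ and $|\nabla_if(x)|<\gamma$. TMAP therefore assigns every coordinate to its proximal gradient block. If its Armijo parameter is at most $3/4$, it accepts the unit step, which gives $x/2$. So it converges only linearly and never identifies the support.

*Example 2 (EB does not transfer).* Write $x=(1+u,v)$ and let $f(x)=(v-u^2)^2-\gamma(1+u+v)$. Then $\psi\ge0$, and near $x^*=(1,0)$,
$$\psi(x)=(v-u^2)^2+2\gamma\max\{-v,0\}.$$
The nearby minimizers form the parabola $v=u^2$. The second component of the residual in (3) is $\min\{2(v-u^2),v\}$, whose modulus is at least $|v-u^2|$. Thus EB holds. On the active manifold $\{v=0\}$, however, $\psi=u^4$. The error bound fails there, and Newton's method maps $u$ to $2u/3$.

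The second example shows that correct identification does not by itself give fast convergence.

## 3 Two-Metric Stratified Projection Method

The method forms a trial point
$$w_k\in\operatorname{proj}_{\overline{\mathcal M_k}}(y_k+p_k).\tag{5}$$
Here $y_k$ is a rounding of $x_k$, $\mathcal M_k$ is the stratum of $y_k$, and $p_k$ is a Newton-type direction. As in [1, 2], the direction uses the Hessian while the projection is Euclidean. For the $\ell_1$-norm, (5) is a projection onto an orthant face. The components are defined as follows.

**(i) Reference decrease.** For $\alpha=1,\frac12,\frac14,\dots$, compute a minimizer $z$ of
$$\varphi_{k,\alpha}(z)\triangleq f(x_k)+\nabla f(x_k)^T(z-x_k)+\tfrac1{2\alpha}\|z-x_k\|^2+h(z),$$
and stop as soon as
$$f(z)\le f(x_k)+\nabla f(x_k)^T(z-x_k)+\tfrac1{4\alpha}\|z-x_k\|^2.\tag{6}$$
Call the result $(\alpha_k,z_k)$, and set $\delta_k\triangleq\psi(x_k)-\psi(z_k)$.

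**(ii) Choice of the stratum.** Given an accuracy level $\epsilon>0$, set
$$\epsilon_k\triangleq\min\{\epsilon,\delta_k^{1/4}\},\qquad y_k\triangleq\Pi_{\epsilon_k}(x_k),\qquad\mathcal M_k\triangleq\mathcal M(y_k).\tag{7}$$

**(iii) Calculation of $p_k$.** Let $g_k=g(y_k)$, $H_k=H(y_k)$ and $\mu_k=\|g_k\|$. If $\mu_k=0$, set $p_k=0$. Otherwise find $p_k\in T_{y_k}\mathcal M_k$ such that
$$\|(H_k^2+\mu_kI)p_k+H_kg_k\|\le\tau\mu_k^2.\tag{8}$$
This is one positive definite linear system of order $\dim\mathcal M_k$, solved inexactly. It is a Levenberg–Marquardt step for $g=0$, so $H_k$ may be singular or indefinite.

**(iv) Acceptance test.** With $\ell_k\triangleq\ln(e+1/\delta_k)$, the trial point is accepted if
$$\psi(x_k)-\psi(w_k)\ \ge\ \sigma\max\Big\{\delta_k,\ \frac{\sqrt{\delta_k}}{\ell_k}\|w_k-x_k\|\Big\}.\tag{9}$$
The first term asks for a fraction of the proximal gradient decrease. The second rules out long steps that gain little.

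> **Algorithm 1** (Two-metric stratified projection)
>
> **Require:** $x_0\in\operatorname{dom}\psi$, $\epsilon>0$, $\sigma\in(0,1)$, $\tau\ge0$.
>
> **For** $k=0,1,\dots$
> 1. Compute $z_k$ and $\delta_k$ as in (i). Stop if $\delta_k=0$.
> 2. Compute $y_k$, $p_k$ and $w_k$ from (7), (8) and (5).
> 3. If (9) holds, set $x_{k+1}=w_k$. Otherwise set $x_{k+1}=z_k$.

## 4 Convergence property

The following assumption is in force for all results on Algorithm 1.

**Assumption 4.1.** The gradient $\nabla f$ is locally Lipschitz. The function $h$ is proper, lower semicontinuous and bounded below. A stratification for $\psi$ and a rounding map are given.

We first check that the algorithm is well defined.

**Lemma 4.1.** *For each $R>0$ there is $C_R$ with the following property. If $\|x_k\|\le R$ and $\psi(x_k)\le R$, then the search in (i) terminates, and*

- *(a) $\|z_k-x_k\|^2\le4\delta_k$;*
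- *(b) $\operatorname{dist}(0,\hat\partial\psi(z_k))\le C_R\sqrt{\delta_k}$;*
- *(c) $\psi(z_k)\le\psi(u)+C_R\|u-x_k\|^2$ whenever $\|u\|\le R$.*

*Proof.* Each model $\varphi_{k,\alpha}$ is lower semicontinuous and coercive, so it has a minimizer $z$. Since $\varphi_{k,\alpha}(z)\le\varphi_{k,\alpha}(x_k)$ and $\alpha\le1$,
$$\tfrac12\|z-x_k\|^2\le R-f(x_k)-\inf h+\|\nabla f(x_k)\|\,\|z-x_k\|.$$
Hence all these points lie in a ball $B(0,R')$, where $R'\ge R$ depends only on $R$. Let $L>0$ be a Lipschitz constant of $\nabla f$ on that ball. Then (6) holds once $\alpha\le1/(2L)$, so $\alpha_k\ge\min\{1,1/(4L)\}$.

By (6) and the minimality of $z_k$, for $\|u\|\le R$,
$$\psi(z_k)+\tfrac14\|z_k-x_k\|^2\le\varphi_{k,\alpha_k}(z_k)\le\psi(u)+\Big(\frac L2+\frac1{2\alpha_k}\Big)\|u-x_k\|^2.$$
This gives (c), and the choice $u=x_k$ gives (a). Finally,
$$\nabla f(z_k)-\nabla f(x_k)-(z_k-x_k)/\alpha_k\in\hat\partial\psi(z_k),$$
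which together with (a) gives (b). ∎

In particular, the algorithm stops only at a critical point. By (9) and Lemma 4.1(a), every completed iteration satisfies

$$\psi(x_k)-\psi(x_{k+1})\ge\sigma\delta_k,\qquad
\|x_{k+1}-x_k\|\le\frac{2\ell_k}{\sigma\sqrt{\delta_k}}\big(\psi(x_k)-\psi(x_{k+1})\big).\tag{10}$$

### 4.1 Global convergence

**Theorem 4.1 (Global convergence).** *Let $x^*$ be a limit point of an infinite run of Algorithm 1. Then $\psi(x_k)$ decreases strictly to $\psi(x^*)$, $\delta_k\to0$, $x^*$ is critical, and $g(x^*)=0$. If $\{x:\psi(x)\le\psi(x_0)\}$ is bounded, then also $\min_{j<k}\operatorname{dist}(0,\hat\partial\psi(z_j))=O(k^{-1/2})$.*

*Proof.* By (10), $\psi(x_k)$ decreases strictly to some $\psi_\infty$. Lower semicontinuity gives $\psi_\infty\ge\psi(x^*)>-\infty$. Hence $\sigma\sum_k\delta_k\le\psi(x_0)-\psi_\infty<\infty$.

Since $\psi(z_k)=\psi(x_k)-\delta_k$, we may pass to the limit in Lemma 4.1(c) along a subsequence converging to $x^*$. This gives
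$$\psi_\infty\le\psi(u)+C\|u-x^*\|^2\quad\text{for all }u\text{ near }x^*.$$
Taking $u=x^*$ shows that $\psi_\infty=\psi(x^*)$. Thus $x^*$ locally minimizes $\psi+C\|\cdot-x^*\|^2$, both on $\mathbb R^n$ and on its stratum. So $0\in\hat\partial\psi(x^*)$ and $g(x^*)=0$. The last claim follows from Lemma 4.1(b) and the bound on $\sum_k\delta_k$. ∎

The next lemma shows that the logarithm in (9) costs an arbitrarily small amount in the usual KL length estimate.

**Lemma 4.2.** *Suppose that $\psi$ has KL exponent $\theta$ at $\bar x$, with $\eta$ as in (2), and let $0<a<1-\theta$. Write $\Delta_k=\psi(x_k)-\psi(\bar x)$. There are $b,C>0$ with the following property. If $\Delta_k\ge0$ throughout the run, $x_{k_0}\in B(\bar x,b)$ and $\Delta_{k_0}\le b$, then every iterate with $k\ge k_0$ satisfies*
$$x_k\in B(\bar x,\eta/2),\qquad\Delta_k\le C\delta_k^{1/(2\theta)},\qquad\sum_{j\ge k}\|x_{j+1}-x_j\|\le C\Delta_k^a.\tag{11}$$

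*Proof.* Take $b<\min\{\eta,\sigma\}$ with $2\sqrt{b/\sigma}\le\eta/2$. Consider $k\ge k_0$ with $x_k\in B(\bar x,\eta/2)$. We have $\delta_k\le\Delta_k/\sigma\le b/\sigma\le1$, so $z_k\in B(\bar x,\eta)$ by Lemma 4.1(a).

Either $\psi(z_k)\le\psi(\bar x)$, or (2) applies at $z_k$. In both cases Lemma 4.1(b) yields
$$\Delta_k=\delta_k+\psi(z_k)-\psi(\bar x)\le\delta_k+C\delta_k^{1/(2\theta)}\le C\delta_k^{1/(2\theta)}.$$

Suppose that the run does not stop at $k$. Since $(1-a)/(2\theta)>1/2$,
$$\ell_k/\sqrt{\delta_k}\le C\delta_k^{-(1-a)/(2\theta)}\le C\Delta_k^{a-1}.$$
By (10) and the concavity of $t\mapsto t^a$,
$$\|x_{k+1}-x_k\|\le C\Delta_k^{a-1}(\Delta_k-\Delta_{k+1})\le C(\Delta_k^a-\Delta_{k+1}^a).$$
The last constant does not depend on $b$. Decrease $b$ until $b+Cb^a\le\eta/2$. Induction and telescoping then keep all later iterates in $B(\bar x,\eta/2)$ and give (11). ∎

By Theorem 4.1, the lemma applies at any limit point that has a KL exponent. The whole sequence then converges to that point.

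### 4.2 Manifold identification and local quadratic convergence rate

Let $x^*$ be a limit point, and write $\mathcal M_*\triangleq\mathcal M(x^*)$.

**Assumption 4.2 (Error bound).** The function $\psi$ has KL exponent $\theta<2/3$ at $x^*$.

**Assumption 4.3 (Lipschitz Hessian).** The map $y\mapsto H(y)$ is Lipschitz on $\mathcal M_*$ near $x^*$.

Assumption 4.3 is automatic if $\nabla^2f$ is locally Lipschitz and $h$ is $C^3$ on each stratum, as in the table of Section 2 and in Lemma 2.1.

**Theorem 4.2.** *Suppose that an infinite run of Algorithm 1 has a limit point $x^*$ at which Assumptions 4.2 and 4.3 hold. Then $x_k\to x^*$. For all sufficiently large $k$, we have $x_k\in\mathcal M_*$, $y_k=x_k$ and $x_{k+1}=w_k$, and*
$$\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^2,\qquad
\psi(x_{k+1})-\psi(x^*)\le C\big(\psi(x_k)-\psi(x^*)\big)^2.$$

*Remark 1.* For $h=\gamma\|\cdot\|_1$, these hypotheses follow from those of the local theorem in [1] after convexity and SC are deleted. The conclusion does not say that $\mathcal M_*$ is identifiable in the sense of [10]. That property concerns all approximately critical sequences, while the theorem concerns the sequence that Algorithm 1 produces.

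The proof consists of Lemmas 4.3–4.6, which are stated under the hypotheses of the theorem and proved in Appendix B. Put
$$\rho_k\triangleq\|x_k-x^*\|,\qquad\Delta_k\triangleq\psi(x_k)-\psi(x^*).$$
Both are positive by Theorem 4.1. Since $\theta<2/3$, we can apply Lemma 4.2 with some $a>1/3$. Thus $x_k\to x^*$, and
$$\rho_k^3=o(\Delta_k),\qquad\sigma\delta_k\le\Delta_k=O(\delta_k^{3/4}),\qquad\ell_k\to\infty.\tag{12}$$
This is the only use of Assumption 4.2.

The first lemma describes one step near an arbitrary critical point of $\psi|_{\mathcal M_*}$. It uses no error bound.

**Lemma 4.3.** *Let $y\in\mathcal M_*$ with $\rho=\|y-x^*\|$ sufficiently small, and let $\mu=\|g(y)\|$. Let $p$ and $w$ be obtained from $y$ by (iii) and (5). Then $w\in\mathcal M_*$, $\|w-x^*\|\le C\rho$, and*
$$\psi(w)-\psi(x^*)\le C\big(\rho^4+\|w-x^*\|^3\big),\tag{13}$$
$$\psi(y)-\psi(x^*)\le C(\mu^2+\rho^3),\qquad\mu\|w-y\|\le C(\mu^2+\rho^3).\tag{14}$$

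Combined with (12), it shows that late trial points close almost all of the gap. They can be rejected only for being too far away.

**Lemma 4.4.** *For all large $k$:*

- *(a) $y_k,w_k\in\mathcal M_*\cap B(x^*,C\rho_k)$, and $y_k=x_k$ if $x_k\in\mathcal M_*$;*
- *(b) $\psi(w_k)-\psi(x^*)\le\min\{\frac14,1-\sigma\}\Delta_k$;*
- *(c) if $w_k$ is rejected, then $\sqrt{\delta_k}\,\|w_k-x_k\|>\ell_k\Delta_k$.*

If all late trial points were rejected, the iterates would approach $x^*$ too slowly to be consistent with (12).

**Lemma 4.5.** *Infinitely many trial points are accepted.*

The last lemma shows that once a late iterate lies on $\mathcal M_*$, all later ones do.

**Lemma 4.6.** *If $k$ is large and $x_k\in\mathcal M_*$, then $\|w_k-x_k\|\le C\sqrt{\Delta_k}$ and $w_k$ is accepted.*

*Proof of Theorem 4.2.* By Lemmas 4.4(a) and 4.5, $x_k\in\mathcal M_*$ for arbitrarily large $k$. By Lemma 4.6 and induction, from some index onward all iterates lie on $\mathcal M_*$, $y_k=x_k$ and $x_{k+1}=w_k$.

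For these indices, Lemma 4.4(b) gives $\Delta_{k+1}\le\Delta_k/4$. Lemma 4.6 then yields
$$\rho_k\le\sum_{j\ge k}\|x_{j+1}-x_j\|\le C\sum_{j\ge k}\sqrt{\Delta_j}\le C\sqrt{\Delta_k}.\tag{15}$$
By (13), $\Delta_{k+1}\le C(\rho_k^4+\rho_{k+1}^3)$. The term $\rho_{k+1}^3$ is $o(\Delta_{k+1})$ by (12), so it can be absorbed into the left side. Using (15) at $k+1$ and at $k$, we obtain
$$\rho_{k+1}^2\le C\Delta_{k+1}\le C\rho_k^4\le C\Delta_k^2.$$
Both rates follow. ∎

*Remark 2.* In Example 2, no infinite run converges to $(1,0)$. Such a run would eventually lie on $\{v=0\}$, where $\Delta_k=\rho_k^4$, contrary to (12). A run started nearby therefore stops at a minimizer or converges quadratically to another point of the parabola.

### 4.3 Optimality of the exponent

The value $2/3$ is also the threshold in the analysis of cubic regularization for smooth problems [29]. A resisting oracle argument in the style of [30] shows that it limits every method in our smoothness class.

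**Theorem 4.3.** *There is $q\in(0,1)$ with the following property. Consider any deterministic method that chooses $x_{k+1}$ from the restrictions of $f$ to arbitrarily small neighborhoods of $x_0,\dots,x_k$. Then there is a convex $f:\mathbb R\to\mathbb R$, with Lipschitz second derivative and KL exponent $2/3$ at its unique minimizer $x^*$, such that $|x_k-x^*|\ge q^{k+1}/2$ for all $k$.*

*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Let $q\le1/8$. Given signs $s_j\in\{\pm1\}$, define
$$m_0=0,\qquad m_{j+1}=m_j+2s_jq^{j+1},\qquad I_j=[m_j-q^j,\,m_j+q^j].$$
The two possible intervals $I_{j+1}$ are disjoint, and both lie in the interior of the middle half of $I_j$. Let $x^*=\lim_j m_j$, and set
$$\Phi(x)=x-\sum_{j\ge0}2s_jq^{j+1}\chi\Big(\frac{x-m_j}{q^j}\Big),\qquad f=|\Phi|^3.$$

The function $\Phi$ is continuous, vanishes at $x^*$, and is smooth elsewhere. Outside $I_0$ it equals $x$. On $I_j\setminus I_{j+1}$ it equals $x-m_j-2s_jq^{j+1}\chi((x-m_j)/q^j)$. On that set, therefore,
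$$|\Phi|\le2q^j,\qquad|\Phi'-1|\le Cq,\qquad|\Phi''|\le Cq^{1-j},\qquad|\Phi'''|\le Cq^{1-2j},$$
where $C$ depends only on $\chi$. Fix $q$ so small that $\frac12\le\Phi'\le\frac32$ and $|\Phi\Phi''|\le\frac14$ away from $x^*$. There we have
$$f'=3\Phi|\Phi|\Phi',\qquad f''=3|\Phi|\big(2(\Phi')^2+\Phi\Phi''\big)>0,$$
and $f'''$ is bounded. Both $f'$ and $f''$ tend to zero at $x^*$. Hence $f$ is convex with Lipschitz second derivative, and $|f'|\ge f^{2/3}$.

Now choose the signs while the method runs. When it queries $x_k$, choose $s_k$ so that $x_k\notin I_{k+1}$. Near $x_k$, the function $f$ depends only on $s_0,\dots,s_k$, so later choices do not alter the answer. Since $x^*$ lies in the middle half of $I_{k+1}$, we get $|x_k-x^*|\ge q^{k+1}/2$. ∎

## 5 Applications

### 5.1 Sparse and low-rank regression

We use the following result of Zhou and So [28]. Let $f(x)=\phi(Ax)$, where $\phi$ is strongly convex with Lipschitz gradient on every compact convex set. Let $h$ be convex polyhedral, or a positively weighted sum of Euclidean norms of disjoint blocks. If $X^*$ is nonempty and compact, then (3) holds at every minimizer.

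**Corollary 5.1.** *Consider either of the following settings.*

- *(a) $f$ is the least squares or logistic loss with arbitrary data, and $h$ is a positive multiple of the $\ell_1$-norm or of the group norm for a partition of the coordinates.*
- *(b) $f$ is convex and $C^3$, and $h$ is a positive multiple of the nuclear norm or the indicator of the semidefinite cone. The set $X^*$ is nonempty and bounded, and $\psi$ has growth of order $r\in[2,3)$ near each minimizer.*

*From every starting point in $\operatorname{dom}\psi$, Algorithm 1 stops at a minimizer or converges Q-quadratically to one. In the latter case, the iterates eventually have exactly the support, group support or rank of the limit.*

*Proof.* The sublevel sets are bounded, and critical points are minimizers. By the cited result and Section 2, the KL exponent is $1/2$ in (a) and $1-1/r$ in (b). Theorems 4.1 and 4.2 now apply. ∎

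### 5.2 Constrained equations and complementarity systems

Consider the problem
$$F(x)=0,\qquad x\in\Omega=\Omega_1\cup\dots\cup\Omega_N,\tag{16}$$
where $F$ is $C^3$ and each $\Omega_i$ is closed, convex and semialgebraic. Let $S$ be its solution set. We apply Algorithm 1 with $f=\frac12\|F\|^2$ and with $h$ the indicator of $\Omega$.

**Corollary 5.2.** *Let $\bar x\in S$. Suppose that for some $\kappa>0$ and every $i$ with $\bar x\in\Omega_i$,*
$$\operatorname{dist}(x,S\cap\Omega_i)\le\kappa\|F(x)\|\quad\text{for all }x\in\Omega_i\text{ near }\bar x.\tag{17}$$
*Then, from every $x_0\in\Omega$ sufficiently close to $\bar x$, Algorithm 1 stops at a solution of (16) or converges Q-quadratically to one.*

*Proof.* Let $x\in\Omega$ be close to $\bar x$. It belongs to some $\Omega_i$ that contains $\bar x$. Let $u$ be a point of $S\cap\Omega_i$ nearest to $x$. The segment $[x,u]$ lies in $\Omega$, and $F'(x)(u-x)=-F(x)+O(\|u-x\|^2)$. Hence every $\xi\in\hat\partial\psi(x)$ satisfies
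$$\xi^T(u-x)\le F(x)^TF'(x)(u-x)=-\|F(x)\|^2+O(\|F(x)\|^3)\le-\tfrac12\|F(x)\|^2.$$
By (17), $\|F(x)\|\le2\kappa\|\xi\|$. This is (2) with $\theta=1/2$.

Since $\psi\ge0=\psi(\bar x)$, Lemma 4.2 applies with $k_0=0$ when $x_0$ is close to $\bar x$. If the run stops at $x_k$, then (11) gives $\psi(x_k)=0$. Otherwise the run converges to some $x^*\in B(\bar x,\eta/2)$, and (11) with $\delta_k\to0$ gives $\psi(x^*)=0$. Inequality (2) therefore holds at $x^*$ as well, and Theorem 4.2 applies. ∎

*Remark 3.* For $N=1$, (17) is the constrained error bound of [17, 18]. A complementarity system $G_0(z)=0$, $0\le G_1(z)\perp G_2(z)\ge0$ takes the form (16) with
$$F(z,s,t)=\big(G_0(z),\,G_1(z)-s,\,G_2(z)-t\big),\qquad\Omega=\{(z,s,t):s,t\ge0,\ s^it^i=0\ \forall i\}.$$
In this case (17) is a piecewise error bound of the kind used in [19]. Projection and rounding act separately on each pair $(s^i,t^i)$, so the pieces are never enumerated. No monotonicity is needed.

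## 6 Conclusion

An error bound at one limit point is enough for a method with one linear system per iteration to identify the stratum of its limit and converge Q-quadratically. This holds for nonconvex problems and for all semialgebraic regularizers satisfying Assumption 4.1. It extends to every KL exponent below $2/3$, which is the largest possible range for functions with Lipschitz Hessians.

The result is asymptotic. The start of the quadratic phase and its constant depend on the limit point, and we do not claim that they are uniform over nearby starting points. Unlike TMAP, the method can fall back on proximal gradient steps, although it does so only finitely often under the hypotheses of Theorem 4.2. We have not tested it numerically. Uniform bounds on the length of the initial phase and a practical scaling of (7) and (9) remain to be studied.

## Appendix A Preliminaries on strata

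**Proof of Lemma 2.1.** We use the stratification theorem [27, Section 4]. It partitions $\operatorname{dom}h$ into finitely many semialgebraic $C^3$ manifolds, on each of which $h$ is $C^3$, with the following frontier property. If $\mathcal M\ne\mathcal M'$ are strata and $\mathcal M$ meets $\overline{\mathcal M'}$, then $\dim\mathcal M<\dim\mathcal M'$.

Given $x\in\operatorname{dom}h$, choose a stratum $\mathcal M'$ of least dimension among those with $\operatorname{dist}(x,\mathcal M')\le\epsilon$. Let $\Pi_\epsilon(x)$ be a point of $\mathcal M'$ within $2\operatorname{dist}(x,\mathcal M')$ of $x$. Such a point exists even if the distance is zero, because the frontier property and minimality then force $x\in\mathcal M'$.

Fix $\bar x$, and take $b$ so small that every stratum meeting $B(\bar x,3b)$ has $\bar x$ in its closure. Among these strata, $\mathcal M(\bar x)$ is the only one of least dimension. Hence (4) holds with $c_2=2$. ∎

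**Lemma A.1.** *Suppose that $g(x^*)=0$ and that Assumption 4.3 holds. Write $H_*=H(x^*)$. For $y\in\mathcal M_*$ near $x^*$ and $e=y-x^*$,*
$$g(y)=H_*e+O(\|e\|^2),\qquad\psi(y)-\psi(x^*)=\tfrac12e^TH_*e+O(\|e\|^3).\tag{18}$$
*For each small $p\in T_y\mathcal M_*$, there is $y'\in\mathcal M_*$ with*
$$\|y'-y-p\|\le C\|p\|^2,\qquad\psi(y')\le\psi(y)+g(y)^Tp+C\|p\|^2.\tag{19}$$
*Moreover, every $w\in\operatorname{proj}_{\overline{\mathcal M_*}}(y+p)$ lies in $\mathcal M_*$ and satisfies $\|w-y-p\|\le C\|p\|^2$ and $\|w-y\|\le2\|p\|$.*

*Proof.* Let $T=T_{x^*}\mathcal M_*$. Near $x^*$, the manifold is parametrized by $\Gamma(u)=x^*+u+\nu(u)$ for small $u\in T$. Here $\nu$ is $C^3$ with values in $T^\perp$, $\nu(0)=0$ and $D\nu(0)=0$. Put $\Psi=\psi\circ\Gamma$. For $y=\Gamma(u)$,
$$\nabla\Psi(u)=D\Gamma(u)^Tg(y),$$
$$\nabla^2\Psi(u)[v,v]=(D\Gamma(u)v)^TH(y)D\Gamma(u)v+g(y)^TD^2\Gamma(u)[v,v].$$
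Thus $\nabla^2\Psi$ is Lipschitz near $0$, $\nabla\Psi(0)=0$, and $\nabla^2\Psi(0)=H_*$ on $T$. We also have $H_*e=H_*u$, $\|u\|\le\|e\|$, and
$$g(y)=D\Gamma(D\Gamma^TD\Gamma)^{-1}\nabla\Psi(u)=\nabla\Psi(u)+O(\|u\|^2).$$
Taylor's theorem now gives (18).

A tangent vector has the form $p=D\Gamma(u)v$ with $\|v\|\le\|p\|$, and $y'=\Gamma(u+v)$ satisfies (19). The two bounds on $w$ follow by comparing it with $y'$ and with $y$. Finally, an embedded manifold is locally closed, so $w\in\mathcal M_*$. ∎

## Appendix B Proofs

**Proof of Lemma 4.3.** Theorem 4.1 gives $g(x^*)=0$, so Lemma A.1 applies. Write $g=g(y)$, $H=H(y)$ and $e=y-x^*$. Let $2\lambda$ be the least modulus of a nonzero eigenvalue of $H_*$, with $\lambda=1$ if $H_*=0$. By (18), every $u\in\mathcal M_*$ near $x^*$ satisfies
$$\psi(u)-\psi(x^*)\le\frac1{4\lambda}\|H_*(u-x^*)\|^2+C\|u-x^*\|^3.\tag{20}$$
Since $\|H_*e\|\le\mu+C\rho^2$, the choice $u=y$ proves the first inequality in (14). If $\mu=0$, then $w=y$ and the remaining claims follow at once. Assume from now on that $\mu>0$.

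We have $\|H-H_*\|\le C\rho$. By Weyl's inequality, for small $\rho$ each eigenvalue of $H$ has modulus either at least $\lambda$ or at most $C\rho$. Let $P_1$ and $P_0$ be the spectral projectors of these two groups. By (18), $g=He+O(\rho^2)$. Therefore
$$\mu\le C\rho,\qquad\|P_0H\|\le C\rho,\qquad\|P_0g\|\le C\rho^2.$$

Let $r=(H^2+\mu I)p+Hg$, so that $\|r\|\le\tau\mu^2$. From $p=(H^2+\mu I)^{-1}(r-Hg)$ we get
$$\|P_1p\|\le C\mu,\qquad\|P_0p\|\le\tau\mu+C\rho\,\|P_0g\|/\mu.$$
Using $\|P_0g\|\le\mu$ gives $\|p\|\le C\rho$. Using $\|P_0g\|\le C\rho^2$ gives $\mu\|p\|\le C(\mu^2+\rho^3)$. Lemma A.1 now shows that $w\in\mathcal M_*$ and $\|w-x^*\|\le C\rho$, and it yields the second inequality in (14).

It remains to prove (13). We have
$$P_1(g+Hp)=(H^2+\mu I)^{-1}P_1(\mu g+Hr)=O(\mu^2),\qquad P_0(g+Hp)=O(\rho^2).$$
Since $w-x^*=e+p+O(\rho^2)$, it follows that
$$H_*(w-x^*)=g+Hp+O(\rho^2)=O(\rho^2).$$
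Taking $u=w$ in (20) gives (13). ∎

**Proof of Lemma 4.4.** Since $\delta_k\to0$, we have $\epsilon_k=\delta_k^{1/4}$ for large $k$, and $\epsilon_k\to0$. By (12),
$$\operatorname{dist}(x_k,\mathcal M_*)\le\rho_k=o(\Delta_k^{1/3})=o(\epsilon_k).$$
So (4) applies at $\bar x=x^*$ for all large $k$. It gives $y_k\in\mathcal M_*$ and $\|y_k-x_k\|\le c_2\operatorname{dist}(x_k,\mathcal M_*)$. Together with Lemma 4.3, this proves (a).

By (13), (a) and (12), $\psi(w_k)-\psi(x^*)\le C\rho_k^3=o(\Delta_k)$. This proves (b).

Suppose that $w_k$ is rejected. Then $x_{k+1}=z_k$, so $\delta_k=\Delta_k-\Delta_{k+1}\le\Delta_k$. By (b) and the failure of (9),
$$\sigma\Delta_k\le\psi(x_k)-\psi(w_k)<\sigma\max\Big\{\delta_k,\ \frac{\sqrt{\delta_k}}{\ell_k}\|w_k-x_k\|\Big\}.$$
The first entry of the maximum is at most $\Delta_k$, so the second exceeds $\Delta_k$. This is (c). ∎

**Proof of Lemma 4.5.** Suppose that all trial points are rejected from some index onward. For large $k$ we then have $x_{k+1}=z_k$ and $\Delta_{k+1}=\Delta_k-\delta_k$. Parts (a) and (c) of Lemma 4.4 give $\ell_k\Delta_k\le C\sqrt{\delta_k}\,\rho_k$. By Lemma 4.1(a), and because $\ell_k\to\infty$,
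$$\|x_{k+1}-x_k\|\le\frac{2\delta_k}{\sqrt{\delta_k}}\le\frac{C}{\ell_k}\,\frac{\delta_k}{\Delta_k}\,\rho_k\le\frac{\delta_k}{3\Delta_k}\,\rho_k$$
for all large $k$. The triangle inequality and Bernoulli's inequality yield
$$\rho_{k+1}^3\ge\Big(1-\frac{\delta_k}{3\Delta_k}\Big)^3\rho_k^3\ge\Big(1-\frac{\delta_k}{\Delta_k}\Big)\rho_k^3=\frac{\Delta_{k+1}}{\Delta_k}\,\rho_k^3.$$
Thus the positive sequence $\rho_k^3/\Delta_k$ is eventually nondecreasing. By (12) it tends to zero, which is a contradiction. ∎

**Proof of Lemma 4.6.** By Lemma 4.4(a), $y_k=x_k$. We first show that $\mu_k^2$ and $\Delta_k$ are comparable. The first inequality in (14), together with $\rho_k^3=o(\Delta_k)$, gives
$$\Delta_k\le C\mu_k^2.\tag{21}$$

For the reverse bound, apply (19) at $y=x_k$ with $p=-tg_k$, where $t\in(0,1]$. Using the resulting point $y'$ in Lemma 4.1(c), we obtain
$$\psi(z_k)\le\psi(y')+C\|y'-x_k\|^2\le\psi(x_k)-t\mu_k^2+Ct^2\mu_k^2.$$
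A small $t$, independent of $k$, gives $\delta_k\ge t\mu_k^2/2$. Since $\sigma\delta_k\le\Delta_k$, we conclude that $\mu_k^2\le C\Delta_k$.

By (12) and (21), $\mu_k>0$ and $\rho_k^3\le C\mu_k^2$. The second inequality in (14) therefore gives
$$\|w_k-x_k\|\le C\mu_k\le C\sqrt{\Delta_k}.$$
Consequently $\sqrt{\delta_k}\,\|w_k-x_k\|\le C\Delta_k\le\ell_k\Delta_k$ for large $k$. By Lemma 4.4(c), $w_k$ is accepted. ∎
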